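# How Many Experiments Does Learning and Communications Co-Design Need? The Query Complexity of Feature Length Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the cost of designing a single-source remote inference system with a buffer of $B$ samples. The known optimal co-designs start from a table of inference errors, indexed by Age of Information (AoI) and feature length, in which each entry is measured by an experiment. We ask how many entries a randomized algorithm must read, in the worst case, to come within an additive $\varepsilon$ of the optimum. We assume Bayes errors in $[0,1]$ that stop changing after an AoI polynomial in $B$, and independent transmission times that concentrate around $\alpha l$ for long features of length $l$. With time-invariant feature length and fixed $\varepsilon$, there is a phase transition: $O(\log^4B)$ entries suffice if $(1-\varepsilon)\alpha<2$, and polynomially many are necessary if $(1-\varepsilon)\alpha>2$. In the second case, for $\varepsilon\le1/(2\alpha)$, the number is $B^{\theta+o(1)}$, where $\theta$ is the dimension of an explicit Cantor set. With time-variant feature length and fixed $\varepsilon<1/6$, the number is linear in $B$ up to logarithmic factors, for every $\alpha>0$. For transmission time $\lceil\alpha l\rceil$, accuracy $B^{-2}$ requires $\Omega(B^2)$ entries. The lower bounds use stationary sources whose finite alphabets grow with $B$.

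## I. Introduction

In remote inference, a predictor tracks a target, such as the pose of a robot, from data sent by a distant sensor. The transmitter keeps its last $B$ samples and sends a run of consecutive samples, called a *feature*. The error depends on the length $l$ of the last delivered feature and on its age of information (AoI) $\delta$ [2]. Lengthening a feature makes it more informative but delays its delivery.

Shisher, Ji, Hou, and Sun [1] solved the resulting co-design problem for a single source. For time-invariant length, their solution compares all $B(B+1)/2$ pairs of length and buffer position. For time-variant length, it runs policy iteration over all states $(\delta,l)$. Both take the error function $\mathrm{err}(\delta,l)$ as given. However, each value of this function is obtained by testing a predictor on data. We ask how much of this measurement can be avoided. Under the assumptions of Sec. II, our contributions are as follows:

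- For time-invariant length, we locate a phase transition at $(1-\varepsilon)\alpha=2$, where $\alpha$ is the transmission time per sample and $\varepsilon$ is the accuracy. Below it, $O(\log^4B)$ experiments suffice, even when the error is not monotonic in AoI. Above it, the number is polynomial but sublinear in $B$. We find the exact exponent whenever $\varepsilon\le1/(2\alpha)$ (Theorem 1).

- For time-variant length, $O(B\log^2B)$ experiments suffice, and $\Omega(B)$ are necessary when $\varepsilon<1/6$ (Theorem 2). Thus, on the channels with $\alpha\le1$ evaluated in [1], the two co-designs are exponentially separated in worst-case design cost.

- For transmission time $\lceil\alpha l\rceil$, either co-design needs $\Omega(B^2)$ experiments to reach accuracy $B^{-2}$ (Theorem 3). When the AoI is truncated at $O(B)$, no exact method can save more than a constant factor over reading the whole table.

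- The lower bounds hold for the Bayes errors of actual stationary sources, under both quadratic and logarithmic loss (Lemma 1). The alphabets of these sources grow with $B$.

### A. Related Works

The selection-from-buffer model and the non-monotonicity of the inference error in AoI are due to [3], [4]. Feature length selection was added in [1] and extended to Markovian two-way delay in [5]. Multimodal and multi-task systems were treated in [6], [7]. These works take the error function as an input. Online AoI optimization with unknown costs or system statistics was studied in [8], [9], without a joint choice of feature length and position. To our knowledge, neither a lower bound nor a subquadratic upper bound was known for the number of error values needed in the problem of [1].

We use several ideas from other fields. Our search over dyadic cells follows hierarchical black-box optimization [10], [11], whose cost is governed by a zooming or near-optimality dimension. In those works the dimension is a parameter of the instance, whereas here the channel bounds it for every source. It is classical that porous sets have small dimension, with Cantor sets as the standard examples [12]. We need a different porosity condition and prove the bounds for it directly. Our sources use the secret sharing scheme of [13], [14], with a random threshold to obtain partial information; general non-perfect schemes appear in [15]. The lower bounds use Yao's averaging argument [16].

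## II. System Model and Scheduling Policy

### A. System Model

We use the single-source model of [1]. A *window* is a set of lags $W(\delta,l)=\{\delta,\dots,\delta+l-1\}$ with $\delta\ge0$. At time $t$, it represents the samples $X^l_{t-\delta}=(V_{t-\delta},\dots,V_{t-\delta-l+1})$. A *feature* is a window $F=W(b,l)$ with $b+l\le B$. We write $F+k=W(b+k,l)$.

The $i$-th feature $F_i=W(b_i,l_i)$ is sent at time $S_i$, with $S_1=0$, and is delivered at $D_i=S_i+T_i$. After a waiting time $Z_i\ge0$, the next feature is sent at $S_{i+1}=D_i+Z_i$. For $D_i\le t<D_{i+1}$, the receiver holds the window $W_t=F_i+(t-S_i)$.

Given the past and $l_i=l$, the time $T_i$ has the law of a positive integer variable $T(l)$ with finite mean $\mu(l)$. These laws are known and do not depend on $B$. We assume that, for some $\alpha>0$,

$$\mathbb E|T(l)-\alpha l|=o(l)\qquad(l\to\infty).\tag{1}$$

This covers the channel $T(l)=\lceil\alpha l\rceil$ of [1], with or without a header delay of finite mean. It also covers sample-by-sample retransmission with erasure probability $p$, for which $\alpha=1/(1-p)$.

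### B. Inference Error

For a stationary process $(Y_t,V_t)$ and a loss $L$, the Bayes error is the $L$-conditional entropy

$$\mathrm{err}(\delta,l)=H_L(Y_t\mid X^l_{t-\delta})=\inf_\phi\mathbb E\big[L(Y_t,\phi(X^l_{t-\delta}))\big].$$

We work with the *gain table* $g(W(\delta,l))=1-\mathrm{err}(\delta,l)$, for $1\le l\le B$. A table is *admissible* if it has three properties:

1. Its values lie in $[0,1]$.
2. If $W\subseteq W'$, then $g(W)\le g(W')$.
3. For each $l$, it is constant in $\delta$ for $\delta\ge\delta_{\rm bound}$. Here $\delta_{\rm bound}$ is known, and $B\le\delta_{\rm bound}\le B^c$ for a fixed $c$.

Property 2 holds for all Bayes errors, because a predictor may ignore samples. Property 3 corresponds to the AoI truncation used for computation in [1]. Monotonicity in $\delta$ is not assumed.

### C. Policies and Experiments

A policy chooses features and waiting times causally, without seeing the signal values. It may randomize. Its average gain is

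$$G_g(\pi)=\liminf_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t=0}^{n-1}g(W_t),$$

where the slots before $D_1$ count as zero. Thus $1-G_g(\pi)$ is the time-averaged error. Let $\Pi_{\rm var}$ be the class of all policies, and let $\Pi_{\rm inv}$ contain those with $l_1=l_2=\cdots$. The suprema of $G_g$ over these classes are $G_{\rm var}(g)$ and $G_{\rm inv}(g)$.

An *experiment*, or *query*, returns one exact value $g(W)$. Let $Q_{\rm inv}(B,\varepsilon)$ be the least $q$ for which some adaptive randomized algorithm does the following on every admissible table: it makes at most $q$ queries and, with probability at least $2/3$, returns $\pi\in\Pi_{\rm inv}$ with $G_g(\pi)\ge G_{\rm inv}(g)-\varepsilon$. Define $Q_{\rm var}(B,\varepsilon)$ in the same way.

Only queries are counted. Our lower bounds therefore also bound running time, while our upper bounds concern experiments only. Asymptotics are for $B\to\infty$. Constants may depend on the channel, on $c$, and on $\varepsilon$ when it is fixed.

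## III. Preliminaries: Sources with a Prescribed Inference Error

A lower bound is meaningful only if its tables come from real sources. Let $\mathcal W$ be a finite family of windows with weights $q_W\in(0,1]$. The table *generated* by this family is

$$g(W')=\max\{q_W: W\in\mathcal W,\ W\subseteq W'\},\qquad\max\emptyset=0.$$

**Lemma 1.** *Every generated table is the gain table of a stationary, finitely dependent process with $Y_t\in\{-1,1\}$ and $V_t\in\{-1,0,1\}^d$, where $d=\sum_{W\in\mathcal W}|W|$. This holds for both quadratic loss and base-2 logarithmic loss.*

*Proof.* See Appendix A. ∎

In particular, every admissible table that vanishes for $\delta\ge B$ comes from a source, since it is generated by its positive entries. In the lower bounds of Theorems 1 and 2, $d=O(B)$.

## IV. Learning and Communications Co-design: The Number of Experiments

### A. Time-invariant Feature Length

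Let $\beta=(1-\varepsilon)\alpha$. For integers $2\le k<\beta$, define

$$\theta_k=\frac{\ln k}{\ln\frac{k(\alpha-1)}{\beta-k}}\in(0,1).$$

For $\beta>2$, define

$$\theta_+(\varepsilon)=\max_{2\le k<\beta}\theta_k,\qquad
\theta_-(\varepsilon)=\frac{\ln2}{\ln\max\left\{\frac{2(\alpha-1)}{\beta-2},\,1+2\varepsilon\alpha\right\}}.$$

**Theorem 1.** *Assume (1) and fix $\varepsilon\in(0,1)$.*

*(a) If $\beta<2$, then $Q_{\rm inv}(B,\varepsilon)=O(\log^4B)$. If $\beta=2$, then $Q_{\rm inv}(B,\varepsilon)\le B^{o(1)}$.*

*(b) If $\beta>2$, then $B^{\theta_-(\varepsilon)-o(1)}\le Q_{\rm inv}(B,\varepsilon)\le B^{\theta_+(\varepsilon)+o(1)}$.*

*(c) If $\beta>2$ and $\varepsilon\le1/(2\alpha)$, the two exponents agree:*

$$Q_{\rm inv}(B,\varepsilon)=B^{\theta+o(1)},\qquad
\theta=\frac{\ln2}{\ln\dfrac{2(\alpha-1)}{(1-\varepsilon)\alpha-2}}.\tag{2}$$

The proof is completed in Appendix E. As $\varepsilon\to0$, the exponent tends to $1/2$ for $\alpha=3$. For $\alpha=4$ it tends to $\ln2/\ln3$, the dimension of the middle-thirds Cantor set. On the erasure channel, the transition tends to $p=1/2$.

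The idea is as follows. By Property 2, one query to a long window can show that a whole region of lags contains nothing useful. A hard instance must therefore contain many decoys. If the decoys lie too close together, however, a longer feature contains one of them for most of its lifetime, and that feature is already nearly optimal. So the decoys must leave gaps at every scale. The next two lemmas make this precise.

A *cell* of level $j\in\{0,\dots,\lceil\log_2B\rceil\}$ is a window $W(x,2^{j+1})$, where $x<B$ is a nonnegative multiple of $2^j$. It is *inner* if $x+2^{j+1}\le B$.

**Lemma 2.** *Fix $\varepsilon',\eta\in(0,1)$ and let $\beta'=(1-\varepsilon')\alpha$. There is a number*

$$N^*=\begin{cases}O(\log B),&\beta'\le2,\\ O(B^{\theta_+(\varepsilon')}\log^2B),&\beta'>2,\end{cases}$$

*with the following property. Given more than $N^*$ inner cells of one level, each with gain at least $u$ in an admissible table, one can find without further queries a feature whose zero-wait policy has gain at least $u-\varepsilon'-\eta$.*

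*Proof.* See Appendix C. ∎

For sets of real numbers, $|\cdot|$ denotes Lebesgue measure.

**Lemma 3.** *Let $\varepsilon'\in(0,1)$ satisfy $\beta'=(1-\varepsilon')\alpha>2$, and put*

$$r=\min\left\{\frac{\beta'-2}{2(\alpha-1)},\ \frac1{1+2\varepsilon'\alpha}\right\}.$$

*Let $\mathcal K\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $r$. Then, for every $\lambda>0$ and every bounded interval $J$,*

$$\big|J\cap(\mathcal K+[-\lambda,0])\big|\le(1-\varepsilon')\max\{|J|,\alpha\lambda\}.\tag{3}$$

*Proof.* See Appendix D. ∎

We now describe the algorithm. The *parent* of a level-$j$ cell is the level-$(j+1)$ cell obtained by rounding $x$ down to a multiple of $2^{j+1}$. A parent contains its children and has at most two of them. Call a cell *$u$-alive* if it is not inner or its gain is at least $u$. By Property 2, the parent of a $u$-alive cell is $u$-alive. Each level has at most two cells that are not inner. To each cell $R$, Appendix B attaches a set $\mathcal C(R)$ of $O(1)$ features.

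**Algorithm 1: Co-design with time-invariant feature length**

1. Choose $\varepsilon'\in(0,\varepsilon)$. Set $\eta=(\varepsilon-\varepsilon')/25$ and $\mathcal C=\emptyset$.
2. For each $u\in\{0,\eta,2\eta,\dots\}\cap[0,1]$, list the $u$-alive cells level by level from the top, examining only the children of alive cells.
   - If some level has more than $N^*$ inner alive cells, stop this listing and add the feature of Lemma 2 to $\mathcal C$.
   - If the listing finishes, add $\mathcal C(R)$ to $\mathcal C$ for every alive cell $R$.
3. Sample each feature in $\mathcal C$ at $O(\log^2B)$ ages. Return a nearly best policy in $\Pi_{\rm inv}$ that uses only these features (Lemma 6 in Appendix B).

*1) Trained predictors.* Measured errors need not equal Bayes errors. Suppose the measured table $\tilde g$ has Properties 1 and 3 and is uniformly within a known $\xi$ of an admissible table. With the test $\tilde g\ge u-\xi$, Algorithm 1 returns an $(\varepsilon+4\xi)$-optimal policy for $\tilde g$, within the same query bound (Appendix E).

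*2) Monotonicity in length alone.* Lemma 1 of [1] shows that the error does not increase with $l$ at fixed $\delta$. Property 2 also allows a window to grow toward fresher samples. This is essential: with monotonicity in $l$ alone, $\Omega(B)$ queries are necessary for every $\alpha$ and every fixed $\varepsilon<1$ (Appendix E).

### B. Time-variant Feature Length

**Theorem 2.** *Assume (1), with any $\alpha>0$, and fix $\varepsilon\in(0,1)$. Then $Q_{\rm var}(B,\varepsilon)=O(B\log^2B)$. If $\varepsilon<1/6$, then $Q_{\rm var}(B,\varepsilon)=\Omega(B)$.*

The proof is in Appendix F. A time-variant policy can profit from a short feature of only moderate gain, which serves the receiver while a long feature is in transit. Decoys for such a feature can fill half of the buffer without giving a nearly optimal policy, so they need not leave gaps.

In the evaluations of [1], the two co-designs perform almost equally well. Theorems 1 and 2 give a further reason to prefer the time-invariant one: for $\alpha\le2$, it needs exponentially fewer experiments in the worst case. The separation is caused by non-monotonic aging. If the error is known to be non-decreasing in AoI, then $O(\log^3B)$ queries suffice for both classes (Appendix F).

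### C. High Accuracy

**Theorem 3.** *If $T(l)=\lceil\alpha l\rceil$ for a fixed $\alpha>0$, then both $Q_{\rm inv}(B,B^{-2})$ and $Q_{\rm var}(B,B^{-2})$ are $\Omega(B^2)$.*

The proof is in Appendix G. The whole table has $B(\delta_{\rm bound}+1)$ entries, so this bound is tight when $\delta_{\rm bound}=O(B)$.

## V. Conclusion

This paper bounds the number of experiments needed for single-source co-design with bounded Bayes errors and asymptotically linear transmission time. For each such channel and all sufficiently small fixed $\varepsilon$, the exponent of $B$ is determined for both policy classes. It is $1$ for time-variant length. For time-invariant length, it is $0$ when $\alpha\le2$ and is given by (2) when $\alpha>2$. We have not determined the exponents for all larger $\varepsilon$, or for sources whose alphabet is fixed as $B$ grows.

## Appendix A: Proof of Lemma 1

Independently for each $t\in\mathbb Z$, draw a uniform sign $Y_t$ and an independent uniform $U_t\in(0,1)$. Given these, draw for each $W\in\mathcal W$, independently, $|W|$ signs that are uniform subject to having product $Y_t$. Multiply these signs by $\mathbf 1\{U_t<q_W\}$ to obtain the *shares* $A_{t,W,k}$, $k\in W$. Set

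$$V_t=(A_{t+k,W,k})_{W\in\mathcal W,\,k\in W}.$$

This process is stationary and finitely dependent.

Consider the samples $V_{t-k}$, $k\in W'$. Among the shares with first index $t$, they contain exactly those with $k\in W\cap W'$. All their other coordinates are independent of the variables drawn for $t$.

If $U_t<g(W')$, some $W\subseteq W'$ has nonzero shares, and their product reveals $Y_t$. Otherwise, every $W$ with nonzero shares has an unobserved share, so the observation is independent of $Y_t$ given $U_t$. The observation shows which case holds. Hence the posterior of $Y_t$ is a point mass with probability $g(W')$ and is uniform otherwise. Under either loss, the Bayes error is $1-g(W')$. ∎

## Appendix B: Auxiliary Lemmas

For a horizon $n$, let $I_n=\{i:S_i<n\}$, so that $|I_n|\le n$. Both $F_i$ and the event $i\in I_n$ are determined before $T_i$ is drawn. Hence, uniformly over policies,

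$$\mathbb E\sum_{i\in I_n}\mu(l_i)=\mathbb E\sum_{i\in I_n}T_i\le n+\mathbb E\max_{i\in I_n}T_i=n+o(n).\tag{4}$$

The last step holds because, for every $y>0$, the expected maximum is at most $y+n\sum_{l\le B}\mathbb E(T(l)-y)^+$.

### 1) Stationary policies

Let $\Gamma_F(x)=\sum_{k=0}^{x-1}g(F+k)$. For a bounded function $z$, the policy $(F,z)$ always sends $F$ and waits $Z_i=z(T_i)$. Let $T,T'$ be independent copies of $T(|F|)$. By the law of large numbers and bounded convergence,

$$G_g(F,z)=\frac{\mathbb E[\Gamma_F(T+z(T)+T')-\Gamma_F(T)]}{\mathbb E[z(T)+T']}.\tag{5}$$

For a constant wait $z\equiv P\ge1$, this gives

$$G_g(F,P)\ge\frac{\Gamma_F(P)-\mu(|F|)}{P+\mu(|F|)}\ge\frac{\Gamma_F(P)}P-\frac{2\mu(|F|)}P.\tag{6}$$

The next lemma is essentially part of [1, Theorem 1]. We include a proof for our policy class.

**Lemma 4.** $G_{\rm inv}(g)=\sup_{F,z}G_g(F,z)$.

*Proof.* Call the supremum $v$. Take $\pi\in\Pi_{\rm inv}$ and put $\tilde Z_i=\min\{Z_i,(n-D_i)^+\}$. Before time $n$, feature $i\in I_n$ collects at most $\Gamma_{F_i}(T_i+\tilde Z_i+T_{i+1})-\Gamma_{F_i}(T_i)$.

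Condition on the policy's random seed and on the history up to $S_i$. Then $F_i$ is fixed and $\tilde Z_i$ is a bounded function of $T_i$. By (5), the conditional mean of this gain is at most $v$ times that of $T_i+\tilde Z_i$. Finally, $\sum_{I_n}(T_i+\tilde Z_i)\le n+\max_{I_n}T_i$, so $G_g(\pi)\le v$. ∎

### 2) Rounding features

Fix $\eta\in(0,1/10]$. By (1), there is $l_0$ such that

$$\mathbb E|T(l)-\alpha l|\le\eta\alpha l\qquad(l\ge l_0).\tag{7}$$

A feature $F'$ *covers* $F$ if $F'=F$, or if $F\subseteq F'$ and $l_0\le|F|\le|F'|\le(1+\eta)|F|$.

**Lemma 5.** *Assign a cover to each feature used by a policy $\pi$. Some policy $\pi'$ uses only these covers and satisfies $G_g(\pi')\ge G_g(\pi)-12\eta$ for every admissible $g$.*

*Proof.* The policy $\pi'$ simulates $\pi$. It sends the covers $F_i'$ and uses the same waiting times. Let $T_i'$ be its real transmission times. It feeds the simulation $T_i=T_i'$ if $F_i'=F_i$, and an independent draw of $T(l_i)$ otherwise.

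Put $e_i=|T_i'-T_i|$. If $F_i'\ne F_i$, then by (7) the conditional mean of $e_i$ is at most $(3+\eta)\eta\alpha l_i\le4\eta\mu(l_i)$. By (4), $E_n=\sum_{I_n}e_i$ has mean at most $4\eta(n+o(n))$.

Match each slot $S_i+k<n$ in which $\pi$ holds feature $i$ with the slot $S_i'+k$ of $\pi'$. If $T_i'\le k<T_i'+Z_i+T_{i+1}'$, then $\pi'$ holds a superset of the window of $\pi$ in that slot. This condition fails for at most $e_i+e_{i+1}$ values of $k$. For the last $i\in I_n$ it fails for at most $e_i$ values, because there $k<T_i+Z_i$. Also $|S_i'-S_i|\le E_n$, so at most $E_n$ matched slots fall beyond the horizon. The total loss is at most $3E_n$. ∎

Since $T(l)/l$ converges in $L^1$ to $\alpha>0$, it is uniformly integrable, and $\mu(l)/l$ is bounded above and away from zero. So there is an integer $K\ge2$ such that, for all $l$,

$$\mathbb E\big[T(l)\mathbf 1\{T(l)>\eta(K-1)l\}\big]\le\eta\mu(l),\qquad4\mu(l)\le\eta(K-1)l.\tag{8}$$

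Fix a power of two $M\ge4Kl_0/\eta$. For a cell $R$ of level $j$, consider the windows inside $R$ whose start and length are multiples of $\max\{1,2^j/M\}$. Let $\mathcal C(R)$ consist of their nonempty intersections with $W(0,B)$. Then $|\mathcal C(R)|\le(2M+1)^2$.

For a feature $F=W(b,l)$, let $j$ be least with $2^j\ge\min\{Kl,B\}$. Let $R(F)$ be the level-$j$ cell whose start is $b$ rounded down to a multiple of $2^j$. Then

$$R(F)\supseteq W(b,\min\{Kl,B\}),\quad\text{and }\mathcal C(R(F))\text{ contains a cover of }F.\tag{9}$$

To see the second claim, note that $2^j/M\le\eta l/(2l_0)$. If the grid spacing is $1$, then $F\in\mathcal C(R(F))$. Otherwise $l\ge l_0$, and rounding both ends of $F$ outward adds at most $\eta l$ lags.

### 3) Estimation

**Lemma 6.** *Let $\mathcal C$ be a nonempty set of features, and let $g$ have Properties 1 and 3. For either policy class, $O(|\mathcal C|\log^2B)$ queries suffice to find, with probability at least $2/3$, a policy within $7\eta$ of the supremum over the policies of that class that use only $\mathcal C$.*

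*Proof.* Split the elapsed times $k$ into blocks $\{2^j-1,\dots,2^{j+1}-2\}$, for $0\le j\le\lceil\log_2\delta_{\rm bound}\rceil$. For each $F\in\mathcal C$ and each block, query $g(F+k)$ at $m$ independent uniform points. Let $\hat g_F(k)$ be $2^jg(F+k)/m$ times the number of times that $k$ was drawn. Beyond the last block, set $\hat g_F(k)=g(F+\delta_{\rm bound})$, which is exact.

By Hoeffding's inequality, a given prefix sum within block $j$ is wrong by more than $\eta2^j/2$ with probability at most $2e^{-m\eta^2/2}$. There are $O(B^2\delta_{\rm bound})$ such sums, so $m=O(\log B)$ makes all of them accurate with probability at least $2/3$. The blocks meeting $\{0,\dots,x-1\}$ have total size below $2x$. Hence every $\Gamma_F(x)$ is then estimated within $\eta x$.

If feature $i$ is held for $h_i$ slots before time $n$, its gain is estimated within $\eta(2T_i+h_i)$. By (4), the average gain of every policy on $\mathcal C$ is estimated within $3\eta$. Return a policy whose estimated gain is within $\eta$ of the supremum of the estimates. ∎

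### 4) Localization

A policy with long waits may collect its gain far from the feature that it sends. The next lemma removes this difficulty.

**Lemma 7.** *Let $g$ be admissible with $v=G_{\rm inv}(g)>5\eta$. There is a policy $(F,z)$ with $G_g(F,z)\ge v-6\eta$ such that $R(F)$ is $(v-5\eta)$-alive.*

*Proof.* By (9) and the choice of level, $R(F)$ is $(v-5\eta)$-alive whenever $F=W(b,l)$ satisfies

$$b+Kl>B\quad\text{or}\quad g(W(b,Kl))\ge v-5\eta.\tag{10}$$

Use Lemma 4 to choose $(F,z)$ with gain at least $v-\eta$, and suppose that (10) fails. Then $g(F+k)<v-5\eta$ for $k\le(K-1)l$. Put

$$\rho=\sup_{x>(K-1)l}\Gamma_F(x)/x,\qquad X=T+z(T)+T'.$$

Considering separately $X\le(K-1)l$ and $X>(K-1)l$, we obtain

$$\Gamma_F(X)-\Gamma_F(T)\le\max\{v-5\eta,\rho\}(X-T)+\eta X+T\mathbf 1\{T>\eta(K-1)l\}.$$

We have $\mu(l)\le\mathbb E(X-T)$ and $\mathbb EX\le2\mathbb E(X-T)$. So (5) and (8) give $v-\eta\le\max\{v-5\eta,\rho\}+3\eta$, and thus $\rho\ge v-4\eta$. Choose an integer $P>(K-1)l$ with $\Gamma_F(P)\ge(v-5\eta)P$.

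Let $\tilde l=\min\{\lceil P/(K-1)\rceil,B-b\}$ and $\tilde F=W(b,\tilde l)\supseteq F$. Since $\tilde l\le2P/(K-1)$, (6) and (8) give $G_g(\tilde F,P)\ge v-6\eta$.

It remains to check (10) for $\tilde F$. If $b+K\tilde l\le B$, then $\tilde l=\lceil P/(K-1)\rceil$, so $W(b,K\tilde l)$ contains every $F+k$ with $k<P$. One of these has gain at least $v-5\eta$. ∎

### 5) Hidden improvements

**Lemma 8.** *Fix either policy class, and write $G^*$ for its optimum. Let $g,g_1,\dots,g_N$ be tables with values in $[0,1]$ and $g\le g_\sigma\le g+\omega$. Suppose that each window has $g_\sigma\ne g$ for at most two indices $\sigma$. Suppose also that $G^*(g_\sigma)\ge G^*(g)+\varepsilon+\zeta$ for all $\sigma$, where $\zeta>0$. Then any algorithm that is $\varepsilon$-optimal with probability at least $2/3$ on every $g_\sigma$ needs $q\ge N/3-\omega/\zeta$ queries.*

*Proof.* Fix the random seed and run the algorithm on $g$, stopping it after $q$ queries. For all but at most $2q$ indices $\sigma$, the run on $g_\sigma$ is identical. Let $\mathcal S$ be the set of these indices on which the common output $\pi$ is $\varepsilon$-optimal. By superadditivity of the lower limit,

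$$|\mathcal S|\,(G^*(g)+\zeta)\le\sum_{\sigma\in\mathcal S}G_{g_\sigma}(\pi)\le|\mathcal S|\,G^*(g)+2\omega.$$

So each seed succeeds on at most $2q+2\omega/\zeta$ indices. The average number of successes is at least $2N/3$. ∎

## Appendix C: Proof of Lemma 2

Let $s$ be the common length of the cells, and let $\Lambda$ be a large integer constant. Sort the starting points of the cells and keep every $2\Lambda$-th one. The kept points are positive and at least $\Lambda s$ apart. Cover $[1,B]$ by $O(\log B)$ intervals of the form $[y,y+y/(1+\alpha)]$. One of them contains a set $\mathcal X$ of $\Omega(N^*/\log B)$ kept points.

For $\mathcal Y\subseteq\mathcal X$ with at least two points, minimum $y_0$, and diameter $D$, put

$$\lambda=\frac D{\max\{1,\alpha-1\}},\qquad J=[\,y_0-\lambda,\ y_0-\lambda+\alpha\lambda\,].$$

Call $\mathcal Y$ *dense* if $|J\cap(\mathcal Y+[-\lambda,0])|\ge\beta'\lambda$.

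**A dense subset exists.** Suppose first that $\beta'\le2$. Any pair covers measure $\min\{\alpha,2\}\lambda$ of $J$ and is therefore dense. So $N^*=O(\log B)$ suffices.

Now let $\beta'>2$ and $\theta'=\theta_+(\varepsilon')$, and suppose that no subset is dense. For each $\mathcal Y$, the set $\mathcal Y+[-\lambda,0]$ lies in $J$. Its connected components split $\mathcal Y$ into $k$ groups, whose diameters $d_1,\dots,d_k$ satisfy $\sum_i(d_i+\lambda)<\beta'\lambda$. Since $D+\lambda=\alpha\lambda$, we have $2\le k<\beta'$ and

$$\sum_id_i<\frac{\beta'-k}{\alpha-1}D.\tag{11}$$

By concavity and the definition of $\theta_+$,

$$\sum_id_i^{\theta'}\le k\left(\frac{(\beta'-k)D}{k(\alpha-1)}\right)^{\theta'}\le D^{\theta'}.\tag{12}$$

Split $\mathcal X$ recursively in this way until only singletons remain. Every group with at least two points has diameter at least $1$. By (12), each depth has at most $B^{\theta'}$ such groups. By (11), the depth is $O(\log B)$. Each group has fewer than $\beta'$ children, so $\mathcal X$ has $O(B^{\theta'}\log B)$ points. This is a contradiction if $N^*$ is a large enough multiple of $B^{\theta'}\log^2B$.

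**A dense subset gives a good feature.** Let $\mathcal Y$ be dense, and set

$$b=y_0-\lceil(1+\alpha)\lambda\rceil,\qquad l=\lceil\lambda\rceil+s+1.$$

Since $\lambda\le D\le y_0/(1+\alpha)$, we have $b\ge0$. Since another inner cell starts to the right of $y_0$, we have $b+l\le y_0+s+1\le B$. So $F=W(b,l)$ is a feature.

For every real $x\in\mathcal Y+[-\lambda,0]$, the window $W(\lfloor x\rfloor,l)$ contains one of the cells and has gain at least $u$. The gain of one zero-wait cycle is

$$\int_{b+T}^{b+T+T'}g\big(W(\lfloor x\rfloor,l)\big)\,dx\ \ge\ u\beta'\lambda-2-2|T-\alpha\lambda|-|T'-\alpha\lambda|,$$

where we compared the limits of integration with the endpoints of $J$.

Recall that $\lambda\ge\Lambda s/\max\{1,\alpha-1\}$. As $\Lambda\to\infty$, therefore, $\lambda\to\infty$ and $l/\lambda\to1$, uniformly in $B$, $s$, and $\mathcal Y$. By (1), $\mathbb E|T-\alpha\lambda|=o(\lambda)$ and $\mu(l)=(1+o(1))\alpha\lambda$. For a large constant $\Lambda$, (5) gives $G_g(F,0)\ge u(1-\varepsilon')-\eta\ge u-\varepsilon'-\eta$. ∎

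## Appendix D: Proof of Lemma 3

Put $s=\varepsilon'\alpha$, $\gamma=1-2r$, and $\lambda^*=1/(\alpha-1)$. From $2r\le(\beta'-2)\lambda^*$ we obtain

$$\gamma-\lambda^*\ge s\lambda^*,\qquad2(r+\lambda)\le\beta'\lambda\quad(\lambda\ge\lambda^*).\tag{13}$$

Taking $\lambda=\gamma$ gives $1+\gamma=2(r+\gamma)\le\beta'\gamma$. If $\lambda\ge\gamma$, the set $\mathcal K+[-\lambda,0]$ has measure $1+\lambda\le\beta'\lambda$, and (3) holds.

Otherwise, rescale $\mathcal K$, $J$, and $\lambda$ by a power of $1/r$ so that $r\gamma\le\lambda<\gamma$. The thickened set then consists of blocks of length $r+\lambda$. The holes between consecutive blocks alternate between two kinds. A small hole has length $\gamma-\lambda$. A large hole has length at least $\gamma/r-\gamma\ge2s\gamma$.

Let $x$ and $y$ be the covered and uncovered measure in $J$. Since $\beta'/(\beta'+s)=1-\varepsilon'$, it suffices to show that $x\le\beta'\lambda$ or $sx\le\beta'y$. Suppose that $J$ meets $j$ blocks.

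- If $j\le1$, then $x\le r+\lambda\le\lambda(1+\gamma)/\gamma\le\beta'\lambda$.
- If $j=2$ and $\lambda\ge\lambda^*$, then $x\le2(r+\lambda)\le\beta'\lambda$.
- If $j=2$ and $\lambda<\lambda^*$, then (13) gives $x\le\beta'\lambda^*$ and $y\ge\gamma-\lambda\ge s\lambda^*$.
- If $j\ge3$, then $J$ contains at least $\lfloor(j-1)/2\rfloor\ge j/4$ large holes. Hence $y\ge js\gamma/2$, while $x\le j(r+\gamma)\le j\beta'\gamma/2$.

This proves (3). ∎

## Appendix E: Proof of Theorem 1

**Upper bounds.** For each $u$, Algorithm 1 examines $O(N^*)$ cells per level. So $|\mathcal C|=O(N^*\log B)$, and the total number of queries is $O(N^*\log^3B)$.

Let $v=G_{\rm inv}(g)$. If $v\le6\eta$, every policy is $\varepsilon$-optimal. Otherwise, consider the threshold $u\in(v-6\eta,v-5\eta]$.

- If its listing was stopped, Lemma 2 supplies a feature in $\mathcal C$ whose zero-wait gain is at least $v-\varepsilon'-7\eta$.
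- If its listing finished, it included the cell $R(F)$ of Lemma 7. By (9) and Lemma 5, some policy using a single feature of $\mathcal C$ has gain at least $v-18\eta$.

By Lemma 6, with probability at least $2/3$ the output has gain at least $v-\varepsilon'-25\eta=v-\varepsilon$.

If $\beta<2$, choose $\varepsilon'$ with $\beta'\le2$, which gives $O(\log^4B)$ queries. If $\beta\ge2$, the bound is $O(B^{\theta_+(\varepsilon')}\log^5B)$ for every $\varepsilon'<\varepsilon$. Each $\theta_k$ is continuous in $\beta$ and tends to $0$ as $\beta\downarrow k$. Hence, as $\varepsilon'\uparrow\varepsilon$, the exponent tends to $\theta_+(\varepsilon)$ if $\beta>2$, and to $0$ if $\beta=2$.

**Lower bound.** Take $\varepsilon'>\varepsilon$ close enough that $\beta'>2$ and $\eta=(\varepsilon'-\varepsilon)/4\le1/10$. Fix an integer $w\ge\max\{2,l_0,2\mu(1)/\eta\}$, with $l_0$ as in (7). Scale the set $\mathcal K$ of Lemma 3 to $[0,B/2]$. Inequality (3) is unchanged by scaling.

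Let $\nu$ be the largest integer with $r^\nu B/2\ge w$. For each left endpoint $x$ of a generation-$\nu$ interval of $\mathcal K$, call $W(\lfloor x\rfloor,w)$ a *spot*. The spots are disjoint and lie in the buffer. Their number is

$$N=2^\nu=\Omega\big(B^{\theta_-(\varepsilon')}\big).$$

Let $g$ be generated by the spots, each with weight $1$.

Features shorter than $w$ have gain zero, so let $l\ge w$. Suppose that $W(\delta,l)$ contains the spot of $x$. Then $\delta\le x\le\delta+l-1$, because $w\ge2$. Hence $(\delta-1,\delta]\subseteq\mathcal K+[-l,0]$. By (3), any $h$ consecutive ages contribute gain at most $(1-\varepsilon')\max\{h,\alpha l\}$.

In (5) we have $h=z(T)+T'$, so $\max\{h,\alpha l\}\le h+|T'-\alpha l|$. By (7), $\mathbb E|T'-\alpha l|\le2\eta\mu(l)\le2\eta\,\mathbb Eh$. Lemma 4 now gives

$$G_{\rm inv}(g)\le1-\varepsilon'+2\eta.$$

For a spot $\sigma=W(p,w)$, form $g_\sigma$ by adding each single lag of $\sigma$ as a generator of weight $1$. By (6),

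$$G_{g_\sigma}\big(W(p,1),w\big)\ge1-2\mu(1)/w\ge1-\eta\ge G_{\rm inv}(g)+\varepsilon+\eta.$$

A window with $g_\sigma\ne g$ meets $\sigma$ and contains no whole spot. Such a window meets at most two spots. Lemma 8, with $\omega=1$ and $\zeta=\eta$, gives $Q_{\rm inv}=\Omega(B^{\theta_-(\varepsilon')})$. Letting $\varepsilon'\downarrow\varepsilon$ completes parts (a) and (b).

**Part (c).** Let $s=\varepsilon\alpha\le1/2$. Since $2(\alpha-1)/(\beta-2)>2\ge1+2s$, we have $\theta_-=\theta_2$. Next,

$$\frac1{\theta_k}-1=\frac{-\ln(1-x_k)}{\ln k},\qquad x_k=\frac{k-1+s}{\alpha-1}.$$

The function $-\ln(1-x)/x$ is increasing. So $\theta_k\le\theta_2$ follows from

$$k-1+s-(1+s)\log_2k\ge0.$$

The left side is convex in $k$, vanishes at $k=2$, and is positive at $k=3$ when $s\le1/2$. It is therefore nonnegative for all integers $k\ge2$. Hence $\theta_+=\theta_2=\theta$. ∎

**Trained predictors.** Let $g$ be the admissible table within $\xi$ of $\tilde g$. Every inner cell that is $u$-alive for $g$ passes the test $\tilde g\ge u-\xi$. Every cell that passes has $g\ge u-2\xi$, so the use of Lemma 2 loses an extra $2\xi$. Passing between $g$ and $\tilde g$ loses $\xi$ in the optimum and $\xi$ in the gain of the candidate. Lemma 6 applies to $\tilde g$ directly.

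**Monotonicity in length alone.** Take $g\equiv0$ and $\lfloor B/w\rfloor$ disjoint spots of a large constant length $w$. Put $g_\sigma(W(\delta,l))=\mathbf 1\{\delta\in\sigma\}$. These tables are constant in $l$. By (6), their optima are at least $1-2\mu(1)/w>\varepsilon$. Lemma 8 gives $\Omega(B)$.

## Appendix F: Proof of Theorem 2

**Upper bound.** Take $\eta=\varepsilon/19$. There are $O(B)$ cells, so the union $\mathcal C$ of all the sets $\mathcal C(R)$ has size $O(B)$. By (9), it contains a cover of every feature. Lemmas 5 and 6 give accuracy $19\eta$ with $O(B\log^2B)$ queries.

If the error is non-decreasing in AoI, replacing every $b_i$ by $0$ loses nothing. Then only the $O(\log B)$ cells that start at $0$ are needed. This gives $O(\log^3B)$ queries for either class.

**The base table.** Let $\eta=(1/6-\varepsilon)/3$. Take a large constant integer $\ell$, with $a=\alpha\ell\ge1$, such that

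$$1+2\,\mathbb E|T(l)-\alpha l|\le\eta\mu(l)\qquad(l\ge\ell).\tag{14}$$

Let $B\ge5a+6\ell$. Let $g$ be generated by two families:

- the *near* windows $W(\delta,\ell)$ with $\delta<3a/2$, each of weight $1$;
- the *far* windows $W(\delta,\ell)$ with $B/2\le\delta\le B-\ell$, each of weight $1/2$.

We claim that $G_{\rm var}(g)\le1/2+\eta$. Call a feature *long* if its length is at least $\ell$. All other features have gain zero. A *block* runs from the delivery of a long feature $i$ to that of the next long feature $i^+$. Put $e_i=|T_i-\alpha l_i|$. A block lasts at least $T_{i^+}\ge a-e_{i^+}$ slots.

Let $n_i$ count the slots of the block with gain $1$. In these slots, feature $i$ has AoI below $3a/2$. Since $T_i\ge\max\{1,a-e_i\}$,

$$n_i\le\min\{3a/2,\ a/2+e_i+1\}.$$

The *excess* of the block is the sum of $g(W_t)-1/2$ over its slots. There are three cases.

- If $n_i=0$, the excess is at most $0$.
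- If $n_i>0$ and $l_i\ge3\ell$, then $T_i<3a/2$ and $e_i\ge3a/2$. The excess is at most $n_i\le e_i$.
- If $n_i>0$ and $l_i<3\ell$, then during the first $\lceil a\rceil$ slots all lags of feature $i$ are below $5a/2+3\ell\le B/2$. Each of these slots that belongs to the block has gain $0$ or $1$. The excess is at most $n_i-(a-e_{i^+})/2\le1+e_i+e_{i^+}$.

The slots before the first block have negative excess, and a block cut by the horizon has excess at most $3a/2$. So the total excess before time $n$ is at most $3a/2+\sum(1+2e_i)$, where the sum is over the long features in $I_n$. By (14) and (4), its mean is at most $\eta n+o(n)$. This proves the claim.

**The hidden improvement.** Let $w=\max\{\ell,\lceil a\rceil\}$. Choose $\Omega(B)$ disjoint spots $\sigma=W(p,w)$ with $B/2\le p\le B-w$. Form $g_\sigma$ by adding each single lag of $\sigma$ as a generator of weight $1/2$. A changed window meets $\sigma$ and contains no far window. It therefore contains no spot and meets at most two.

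Under $g_\sigma$, repeat the following cycle. Send $W(0,\ell)$, wait $\lceil a/2\rceil$ slots after its delivery, send $W(p,1)$, and start again immediately after that delivery. Let $T$, $T''$, and $T'$ be the transmission times of these two features and of the next long one.

The long feature collects at least $a/2-|T-a|$. The short feature collects at least $(a-|T'-a|-T'')/2$. As $\ell\to\infty$, the mean gain per cycle is thus at least $a-o(a)$, and the mean cycle length is $3a/2+o(a)$. For a large constant $\ell$,

$$G_{\rm var}(g_\sigma)\ge2/3-\eta\ge G_{\rm var}(g)+\varepsilon+\eta.$$

Lemma 8 gives $Q_{\rm var}=\Omega(B)$. ∎

## Appendix G: Proof of Theorem 3

Let $m=\lfloor\min\{\alpha,1\}B/4\rfloor$, $\kappa=1/(4m)$, and $\tau(l)=\min\{T(l),m\}$. Define

$$g(W(\delta,l))=\max\left\{0,\ \frac12+\kappa\left(\frac{3\tau(l)-1}2-\delta\right)\right\}.$$

This table has values in $[0,7/8]$, is non-decreasing in $l$, is non-increasing in $\delta$, and vanishes for $\delta\ge B$. It is therefore admissible.

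We claim that $G_{\rm var}(g)\le1/2$. Write $\tau_i=\tau(l_i)$ and $h_i=\min\{D_{i+1}-D_i,m\}$, so that $h_i\ge\tau_{i+1}$. If feature $i$ is held in slot $D_i+k$, its AoI is at least $\tau_i+k$. For $k<m$, the gain in that slot minus $1/2$ is at most $\kappa((\tau_i-1)/2-k)$. For $k\ge m$, it is negative. The total excess of feature $i$ over $1/2$ is thus at most

$$\frac\kappa2h_i(\tau_i-h_i)\le\frac\kappa4(\tau_i^2-h_i^2)\le\frac\kappa4(\tau_i^2-\tau_{i+1}^2).$$

These bounds telescope, and a holding period cut by the horizon has excess at most $m$. This proves the claim.

Now consider the pairs $\sigma=(\delta,l)$ with

$$T(l)<\min\{m,T(l+1)\},\qquad T(l)\le\delta<2T(l).$$

Their number $N$ is the sum of the distinct values of $T(\cdot)$ below $m$. Consecutive values differ by at most $\lceil\alpha\rceil$, so $N=\Omega(B^2)$.

Form $g_\sigma$ by raising the single entry $W(\delta,l)$ by $\kappa$. Every strictly larger window has gain at least $g(W(\delta,l))+3\kappa/2$, so $g_\sigma$ is admissible. Under $g_\sigma$, the zero-wait policy with feature $W(0,l)$ has gain

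$$\frac12+\frac\kappa{T(l)}\ge\frac12+\frac\kappa m.$$

Since $\kappa/m\ge4B^{-2}$, Lemma 8 applies to either policy class with $\varepsilon=B^{-2}$, $\omega=\kappa$, and $\zeta=3\kappa/(4m)$. It gives at least $N/3-4m/3=\Omega(B^2)$ queries. ∎
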